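# Strong ergodicity and the law of the iterated logarithm for M-estimators in Lipschitz autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study M-estimators in stationary ergodic nonlinear autoregressions with i.i.d. innovations. The autoregression function is only Lipschitz in the parameter, the risk grows quadratically, and the loss satisfies a regularity condition suited to least squares and the usual robust estimators. We prove that the almost sure rate $(\ln\ln n/n)^{1/2}$ holds for all such parametrizations of a given process if and only if its state chain is strongly ergodic, that is, has no nontrivial asymptotically invariant sets. Otherwise convergence can be arbitrarily slow. No mixing rate is involved, and second moments suffice for least squares. In the strongly ergodic case, an integral test gives the cluster set of the normalized prediction error, and that of the estimator if the parametrization is bi-Lipschitz. The limit constant for the prediction error lies between the classical value and twice that value, and both extremes occur.

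*AMS subject classifications:* primary 62M10; secondary 62F12, 60F15

*Keywords:* Nonlinear autoregression; M-estimators; Law of the iterated logarithm; Strong ergodicity; Cluster set; Threshold models

## 1. Introduction

This paper determines the almost sure behaviour of M-estimators in autoregressions that depend on their parameter in a merely Lipschitz way. Our starting point is Liebscher [14]. Under geometric ergodicity, quadratic growth of the risk and, for least squares, moments of order above four, he obtained the rate $(\ln n/n)^{1/2}$. To reach $(\ln\ln n/n)^{1/2}$, with an unspecified constant, he also required a smooth loss, piecewise Hölder derivatives of the autoregression function and a bounded stationary density.

Section 2 states our results, and Section 4 proves them. The three additional requirements can all be dropped (Theorem 2.4). Our main results go further when the expected loss is locally quadratic and the loss is differentiable at almost every innovation. For Lipschitz models with quadratic growth we then identify the exact dependence condition for the iterated logarithm rate to hold in every parametrization (Theorems 2.1 and 2.2). It is a Markov chain version of the strong ergodicity of Connes and Weiss [7] and Schmidt [17]. It follows from strong mixing at any speed, and from ergodicity alone if the innovation law has an absolutely continuous component. Under this condition we also find cluster sets and exact constants without differentiating the model (Theorem 2.3 and Corollary 2.1). Lack of differentiability can increase the constant for the prediction error, and the largest possible factor is 2.

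For smooth stable autoregressions, Mangeas and Yao [15] and Yao [21] proved a law of the iterated logarithm for least squares. For independent data, see Arcones [4] and He and Wang [13], who rely on local expansions, and the nonasymptotic bounds of Schreuder et al. [18]. Almost sure rates in stochastic programming are given by Banholzer et al. [5] and Nguyen et al. [16]. The latter allow discontinuous criteria and obtain $(\ln\ln n/n)^{1/4}$ under quadratic growth. Zekhnini et al. [22] prove fast finite-sample bounds for nonsmooth, nonconvex losses with subgaussian increments and i.i.d. data.

Two lines of work are particularly close to ours. Gassiat and van Handel [10] bound likelihood ratios by $O(\ln\ln n)$ in i.i.d. models, including Lipschitz ones, and obtain exact constants for that statistic under geometric conditions. Thus the order $\ln\ln n$ without smoothness is already known for i.i.d. likelihoods, and (2.6) below is an autoregressive counterpart of their result. Ziemann and Tu [23] and Ziemann et al. [24] separate a martingale noise term from the comparison of empirical and population norms, so that their quantitative mixing assumptions affect only a burn-in time. We use the same separation. To our knowledge, the necessary and sufficient dependence condition, the uniform strong law behind it (Proposition 4.1), and the cluster set for general Lipschitz autoregressions are new.

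Section 3 treats identifiable continuous threshold models. Chan and Tsay [6] proved asymptotic normality of least squares in such models, and Liebscher [14] gave an upper rate. We obtain a compact law of the iterated logarithm under ergodicity and second moments, provided the thresholds are not atoms and the information matrix is nonsingular.

Several tools are borrowed. The truncation is that of de Acosta [1]; see Cuny [8] for the compact law for stationary martingale differences in 2-smooth Banach spaces. Martingale approximation by the Poisson equation, and its averaged form, come from [11] and [20]. Chaining and peeling are used as in [10]. Series tests for cluster points of Banach space valued sums are due to Alexander [2]. Making a nearest point unique by moving towards it is a classical device; see Stechkin [19].

## 2. Main results

Let
$$X_t=g_0(Y_{t-1})+\varepsilon_t\quad(t\ge1),\qquad Y_t=(X_t,\dots,X_{t-p+1})^\top,\tag{2.1}$$
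where $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d. copies of $\varepsilon$, independent of $Y_0$. **Throughout, the Markov chain $\{Y_t\}$ is stationary and ergodic.** Its transition operator is $P$ and its marginal law is $\pi$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$, and $|\cdot|$ for the Euclidean norm.

A *parametrization* is a family of measurable functions $g(\cdot\,|\,\theta)$, indexed by a compact set $\Theta\subset\mathbb R^q$, with $g(\cdot\,|\,\theta_0)=g_0$ at an interior point $\theta_0$. Put $d_\theta=g(\cdot\,|\,\theta)-g_0$. For a continuous loss $\rho$, let $\hat\theta_n$ be any measurable minimizer over $\Theta$ of
$$D_n(\theta)=\frac1n\sum_{t=1}^n\big\{\rho(X_t-g(Y_{t-1}\,|\,\theta))-\rho(\varepsilon_t)\big\}.$$
The subtracted term does not depend on $\theta$, so this is the usual M-estimator. Let
$$D(\theta)=\mathbb ED_n(\theta),\qquad R(a)=\mathbb E\{\rho(\varepsilon-a)-\rho(\varepsilon)\},\qquad \xi(e,a)=\rho(e-a)-\rho(e)-R(a).$$
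The first two conditions involve a common exponent $\nu\ge0$.

**Condition $\mathscr R$.**

(i) $|R(a)|\le Ca^2(1+|a|)^{2\nu}$ for all $a$, and $R(a)=\lambda a^2/2+o(a^2)$ as $a\to0$, with $\lambda>0$.

(ii) $|\xi(e,a)-\xi(e,b)|\le H(e)(1+|a|+|b|)^\nu|a-b|$, with $\mathbb EH(\varepsilon)^2<\infty$.

(iii) The derivative $\psi=\rho'$ exists at $\varepsilon$ a.s., and $\sigma^2=\mathbb E\psi(\varepsilon)^2>0$.

**Condition $\mathscr L$.** $|g(y\,|\,\theta)-g(y\,|\,\theta')|\le G(y)|\theta-\theta'|$, with $G\in L^{2+2\nu}(\pi)$.

**Condition $\mathscr A$.** There is $\alpha>0$ such that $D(\theta)\ge\alpha|\theta-\theta_0|^2$ on $\Theta$.

For continuous $D$, Condition $\mathscr A$ is equivalent to the uniqueness and local growth assumptions (2.6) and (2.10) of [14]. Under $\mathscr R$ we have $\xi(\varepsilon,a)/a\to-\psi(\varepsilon)$ as $a\to0$. Hence $|\psi(\varepsilon)|\le H(\varepsilon)$ a.s. and, by dominated convergence, $\mathbb E\psi(\varepsilon)=0$. We set
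$$\kappa=\sigma/\lambda,\qquad r_n=\kappa\sqrt{2\ln\ln n/n}.$$

Condition $\mathscr R$ holds with $\nu=0$ in each of the following cases.

- $\rho(x)=x^2$, $\mathbb E\varepsilon=0$ and $0<\mathbb E\varepsilon^2<\infty$. Here $\kappa^2=\mathbb E\varepsilon^2$.
- $\rho(x)=|x|$, and $\varepsilon$ has median 0 and a continuous positive density $f_\varepsilon$ near 0. Here $\kappa=1/(2f_\varepsilon(0))$.
- $\psi$ is bounded and Lipschitz, $\mathbb E\psi(\varepsilon)=0$, $\sigma>0$, and $a\mapsto\mathbb E\psi(\varepsilon+a)$ has a positive derivative at 0. Huber's and Tukey's losses have such a $\psi$.

For a Borel set $B\subset\mathbb R^p$, put $\partial(B)=\mathbb P\{\mathbf 1_B(Y_0)\ne\mathbf 1_B(Y_1)\}$.

**Condition $\mathscr E$ (strong ergodicity).** There is no sequence of sets $B_k$ with $\partial(B_k)\to0$ and $\pi(B_k)\to c\in(0,1)$.

**Lemma 2.1.** *Each of the following implies $\mathscr E$:*

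(i) $\sup_{A,B}|\mathbb P\{Y_0\in A,Y_j\in B\}-\pi(A)\pi(B)|\to0$ *as $j\to\infty$;*

(ii) *for some $j\ge1$, the law of $(Y_0,Y_j)$ is not singular with respect to $\pi\otimes\pi$;*

(iii) *the law of $\varepsilon$ is not singular with respect to Lebesgue measure.*

Ergodicity alone does not imply $\mathscr E$. Consider $X_t=X_{t-1}/2+\varepsilon_t$ with symmetric $\varepsilon_t=\pm1/2$, as in Andrews [3]. The state a.s. determines all past innovations. Let $B_k$ consist of the states for which a majority of the last $2k+1$ innovations are positive. Then $\pi(B_k)=1/2$ and $\partial(B_k)=O(k^{-1/2})$.

For a particular parametrization, the following condition can replace $\mathscr E$.

**Condition $\mathscr D$.** For $\pi$-almost every $y$, the limit $\dot g_u(y)=\lim_{r\downarrow0}d_{\theta_0+ru}(y)/r$ exists for all $u\in\mathbb R^q$. It need not be linear in $u$.

**Theorem 2.1.** *Assume $\mathscr R$, $\mathscr L$, $\mathscr A$, and either $\mathscr E$ or $\mathscr D$. Then, for a nonrandom $C_0<\infty$,*
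$$\limsup_{n\to\infty}\sqrt{\frac n{\ln\ln n}}\,|\hat\theta_n-\theta_0|\le C_0\quad a.s.\tag{2.2}$$

**Theorem 2.2.** *Assume that $\mathscr R$ holds and $\mathscr E$ fails, and let $0<c_n\to0$. Then the same process has a parametrization with $q=1$, satisfying $\mathscr A$ and $\mathscr L$ with $G\equiv4$, such that for every choice of the minimizers*
$$\limsup_{n\to\infty}|\hat\theta_n-\theta_0|/c_n=\infty\quad a.s.$$

Thus, under $\mathscr R$, the bound (2.2) holds for all parametrizations satisfying $\mathscr L$ and $\mathscr A$ if and only if $\mathscr E$ holds.

We turn to exact limits. Define
$$\omega(\theta)=\inf\Big\{\|h\|:\ h\in L^2(\pi),\ \|h-d_\theta\|=\min_{\theta'\in\Theta}\|h-d_{\theta'}\|\Big\}.$$
This measures how far $g_0$ must be perturbed for $g(\cdot\,|\,\theta)$ to become a best approximation. Taking $h=d_\theta$ for the upper bound and $\theta'=\theta_0$ for the lower bound gives
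$$\tfrac12\|d_\theta\|\le\omega(\theta)\le\|d_\theta\|.\tag{2.3}$$

Call a measurable map $F:\Theta\to\mathbb R^{q'}$ *admissible* if $|F(\theta)|\le C|\theta-\theta_0|$ and, whenever $t_j\downarrow0$ and $\theta_j,\theta_j'=\theta_0+O(t_j)$,
$$\|d_{\theta_j}-d_{\theta_j'}\|=o(t_j)\quad\Longrightarrow\quad F(\theta_j)-F(\theta_j')=o(t_j).$$
Under $\mathscr L$, the prediction error $F(\theta)=\|d_\theta\|$ is always admissible. The map $F(\theta)=\theta-\theta_0$ is admissible if $\|d_\theta-d_{\theta'}\|\ge c|\theta-\theta'|$ near $\theta_0$ for some $c>0$. With $\inf\emptyset=\infty$, put
$$J_{u,\eta}(r)=r^{-1}\inf\{\omega(\theta):|F(\theta)-ru|<\eta r\},$$
$$\mathcal C_F=\Big\{u\in\mathbb R^{q'}:\ \int_0^{1/e}\Big(\ln\frac1r\Big)^{-J_{u,\eta}(r)^2}\frac{dr}r=\infty\ \text{ for every }\eta>0\Big\}.\tag{2.4}$$
The sets $\{r:J_{u,\eta}(r)<c\}$ are open, so the integrand is measurable.

**Theorem 2.3.** *Under the assumptions of Theorem 2.1, let $F$ be admissible. Then a.s. the sequence $F(\hat\theta_n)/r_n$ is bounded and its set of cluster points is $\mathcal C_F$.*

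The set $\mathcal C_F$ depends only on $F$ and on the geometry of the model in $L^2(\pi)$. The loss enters only through $\kappa$.

**Corollary 2.1.** *Let the assumptions of Theorem 2.1 hold.*

(a) *Let $c_*=\max\mathcal C_F$ for $F(\theta)=\|d_\theta\|$. Then a.s.*
$$\limsup_{n\to\infty}\frac{\|g(\cdot\,|\,\hat\theta_n)-g_0\|}{r_n}=c_*\in[1,2],\tag{2.5}$$
$$\limsup_{n\to\infty}\frac{-nD_n(\hat\theta_n)}{\ln\ln n}=\frac{\sigma^2}\lambda.\tag{2.6}$$

(b) *Under $\mathscr D$ we have $c_*=1$. If in addition $u\mapsto\dot g_u\in L^2(\pi)$ is one-to-one, then the cluster set of $(\hat\theta_n-\theta_0)/r_n$ is a.s. $\{u:\|\dot g_u\|\le1\}$.*

(c) *If $\mathscr E$ holds, $\pi$ is nonatomic and $\rho(x)=x^2$, then some parametrization with $q=1$, satisfying $\mathscr L$ and $\mathscr A$, has $c_*=2$.*

By (2.5) and $\mathscr L$, the order in (2.2) is exact in every model covered by Theorem 2.1.

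The last theorem dispenses with $\mathscr R$ at the price of a mixing rate. Let $\ell_\theta(y,e)=\rho(e-d_\theta(y))-\rho(e)$ and $\beta_j=\int\|P^j(y,\cdot)-\pi\|_{TV}\,\pi(dy)$.

**Theorem 2.4.** *Assume $\mathscr A$ and $|\ell_\theta-\ell_{\theta'}|\le K|\theta-\theta'|$ for a function $K(y,e)$. Suppose that, for some $s>2$, $\mathbb EK(Y_0,\varepsilon_1)^s<\infty$ and $\sum_j\beta_j^{1/2-1/s}<\infty$. Then (2.2) holds.*

Under the hypotheses of [14, Theorem 2.2], the $\beta_j$ decay geometrically. In the notation of that paper one can take $K=C(1+|e|^{\tau+1}+|y|^{\zeta(\tau+1)})$ and $s=\gamma/(\tau+1)>2$. Hence $\ln n$ can be replaced by $\ln\ln n$ in that theorem with no further assumption.

## 3. Threshold models

For a fixed delay $j\le p$, a continuous threshold autoregression has
$$g(y\,|\,\theta)=\phi_0+\sum_{i=1}^p\phi_iy_i+\sum_{k=1}^lb_k(y_j-z_k)_+,\qquad\theta=(\phi,b,z).$$
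Since $\Theta$ is compact, this function is Lipschitz in $\theta$ with $G(y)=C(1+|y|)$. Condition $\mathscr D$ always holds. If the true thresholds are not atoms of $X_t$, then $\dot g_u=u^\top\nabla g$ $\pi$-a.e., where, at the true parameter,
$$\nabla g(y)=\big(1,\ y^\top,\ ((y_j-z_k)_+)_{k\le l},\ (-b_k\mathbf 1\{y_j>z_k\})_{k\le l}\big)^\top.$$
Let $\Sigma=\int\nabla g\,\nabla g^\top d\pi$.

**Corollary 3.1.** *Let the process be stationary and ergodic, with $\mathbb EX_t^2<\infty$ and no atom at a true threshold. Assume $\mathscr R$ with $\nu=0$, and $R(a)>0$ for $a\ne0$. Suppose that $\|d_\theta\|>0$ for $\theta\ne\theta_0$ and that $\Sigma$ is nonsingular. Then a.s. the sequence $\sqrt{n/(2\ln\ln n)}\,(\hat\theta_n-\theta_0)$ has cluster set $\{u:u^\top\Sigma u\le\kappa^2\}$, and*
$$\limsup_{n\to\infty}\sqrt{\frac n{2\ln\ln n}}\,|\hat\theta_n-\theta_0|=\frac\kappa{\sqrt{\lambda_{\min}(\Sigma)}}.$$

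Indeed, $D$ is continuous and positive away from $\theta_0$. By (4.2) below,
$$D(\theta)=\tfrac\lambda2(\theta-\theta_0)^\top\Sigma(\theta-\theta_0)+o(|\theta-\theta_0|^2).$$
So $\mathscr A$ holds and Corollary 2.1(b) applies.

The two identifiability assumptions are conditions (2.8) and (2.11) of [14]. The threshold result there is an upper bound for least squares, and uses geometric ergodicity, densities and moments of order above four. If a threshold is an atom, Corollary 2.1(b) still applies whenever $\mathscr A$ holds and $u\mapsto\dot g_u$ is one-to-one.

## 4. Proofs

We take $\theta_0=0$ and write
$$\mathcal F_t=\sigma(Y_0,\varepsilon_1,\dots,\varepsilon_t),\quad\pi_nf=\frac1n\sum_{t=0}^{n-1}f(Y_t),\quad L_n=\ln\ln(n\vee16),\quad a_n=\sqrt{2L_n/n}.$$
Thus $r_n=\kappa a_n$ for $n\ge16$. Constants $C$ are nonrandom and do not depend on the approximation parameter $\delta$. Nets are chosen inside the sets they approximate. Theorem 2.2 is proved last, since its proof uses Corollary 2.1.

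We first note that
$$\partial(B_k)\to0\quad\Longrightarrow\quad\mathbf 1_{B_k}-\pi(B_k)\to0\ \text{ weakly in }L^2(\pi).\tag{4.1}$$
Indeed, $\|P\mathbf 1_B-\mathbf 1_B\|^2\le\partial(B)$, so every weak limit point $f$ satisfies $Pf=f$ and $\pi f=0$. Then $\mathbb E(f(Y_1)-f(Y_0))^2=2\langle f,f-Pf\rangle=0$, and ergodicity gives $f=0$.

**Proof of Lemma 2.1.** Suppose $\partial(B_k)\to0$ and $\pi(B_k)\to c\in(0,1)$. For each fixed $j$,
$$\mathbb P\{Y_0\in B_k,\ Y_j\notin B_k\}\le j\,\partial(B_k)\to0.$$
For large $j$ this contradicts (i).

Under (ii), this probability is at least $\iint_{B_k\times B_k^c}w\,d\pi\,d\pi$ for a nonzero integrable $w\ge0$. Approximate $w$ in $L^1$ by finite sums of products of bounded functions. By (4.1), the integral tends to $c(1-c)\iint w\,d\pi\,d\pi>0$, again a contradiction.

Under (iii), keep only the absolutely continuous component of each of $p$ successive innovations. This shows that the law of $(Y_0,Y_p)$ dominates a nonzero measure $\pi(dy)m(y,z)\,dz$. That measure is absolutely continuous with respect to $\pi(dy)\bar m(z)\,dz$, where $\bar m(z)=\int m(y,z)\pi(dy)$. By stationarity, $\bar m(z)\,dz\le\pi(dz)$. Hence (ii) holds. □

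The next result is the only place where $\mathscr E$ is used in the proofs of Theorems 2.1 and 2.3.

**Proposition 4.1.** *Assume $\mathscr E$. If $f_1,f_2,\dots$ are measurable and $|f_j|\le\bar f\in L^1(\pi)$, then*
$$\max_{j\le n^{1/10}}|\pi_nf_j-\pi f_j|\to0\quad a.s.$$

**Proof.** Replacing $f_j$ by $f_j\mathbf 1\{\bar f\le B\}$ causes an error of at most $(\pi_n+\pi)(\bar f\mathbf 1\{\bar f>B\})$, whose a.s. limit is small for large $B$. After centring and scaling we may therefore assume $|f_j|\le1$ and $\pi f_j=0$. Put
$$w_j=j^{-4}\sum_{i=0}^{j^4-1}P^if_j,\qquad u_j=j^{-4}\sum_{i=0}^{j^4-1}\sum_{l=0}^{i-1}P^lf_j.$$
Then $f_j-w_j=u_j-Pu_j$, $|u_j|\le j^4$, $|w_j|\le1$, $\pi w_j=0$ and $|w_j-Pw_j|\le2j^{-4}$.

We claim that $w_j\to0$ $\pi$-a.e. We have
$$\int_{\mathbb R}\partial(\{w_j>s\})\,ds=\mathbb E|w_j(Y_1)-w_j(Y_0)|\le\big(2\langle w_j,w_j-Pw_j\rangle\big)^{1/2}\le2j^{-2}.$$
So for almost every $s>0$, the sets $B_j=\{w_j>s\}$ satisfy $\sum_j\partial(B_j)<\infty$. Markov's inequality for $1+w_j$ gives $\pi(B_j)\le1/(1+s)$. Condition $\mathscr E$ then forces $\pi(B_j)\to0$.

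Suppose $\pi(\limsup B_j)=2c>0$. For each $k$, let $U_k$ be the first of the unions $B_k\cup\dots\cup B_{k'}$, $k'\ge k$, to have measure at least $c$. Then
$$c\le\pi(U_k)\le c+\sup_{j\ge k}\pi(B_j),\qquad\partial(U_k)\le\sum_{j\ge k}\partial(B_j)\to0,$$
which contradicts $\mathscr E$. Hence $\limsup w_j\le s$ a.e. Letting $s\downarrow0$, and arguing likewise for $-w_j$, proves the claim.

By the ergodic theorem, for every $k$,
$$\limsup_n\,\sup_j|\pi_nw_j|\le\pi\Big(\sup_{j\ge k}|w_j|\Big)\quad a.s.$$
The right side tends to 0 by the claim. Finally,
$$n\pi_n(f_j-w_j)=u_j(Y_0)-u_j(Y_n)+\sum_{t=1}^n\{u_j(Y_t)-Pu_j(Y_{t-1})\}.$$
For $j\le n^{1/10}$ we have $|u_j|\le n^{2/5}$. By Azuma's inequality, the last sum exceeds $\delta n$ in modulus with probability at most $2\exp(-\delta^2n^{1/5}/8)$. A union bound and the Borel–Cantelli lemma finish the proof. □

Under $\mathscr R$ and $\mathscr L$, the functions
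$$V_\delta=\sup_{0<|\theta|\le\delta}|R(d_\theta)-\lambda d_\theta^2/2|\,/\,|\theta|^2$$
decrease to 0 as $\delta\downarrow0$. They are bounded by $CG^2(1+G)^{2\nu}\in L^1(\pi)$, so $\pi V_\delta\to0$ and
$$D(\theta)=\pi R(d_\theta)=\tfrac\lambda2\|d_\theta\|^2+o(|\theta|^2).\tag{4.2}$$
If $\mathscr A$ also holds, then $\|d_\theta\|>0$ for $\theta\ne0$. By (4.2) and compactness, there is $c>0$ with
$$c|\theta|\le\|d_\theta\|\le\|G\|\,|\theta|\qquad(\theta\in\Theta).\tag{4.3}$$

**Lemma 4.1.** *Assume $\mathscr R$, $\mathscr L$, and either $\mathscr E$ or $\mathscr D$. Then a.s.*
$$\sup_{\theta,\theta'\in\Theta}\frac{|(\pi_n-\pi)(d_\theta d_{\theta'})|}{(|\theta|+a_n)(|\theta'|+a_n)}\to0,\qquad\sup_{\theta\in\Theta}\frac{|(\pi_n-\pi)R(d_\theta)|}{(|\theta|+a_n)^2}\to0.$$

**Proof.** Pairs with $\min(|\theta|,|\theta'|)<1/n$ contribute at most $(na_n)^{-1}(\pi_n+\pi)G^2\to0$ to the first supremum. For the other pairs it suffices to treat the products $e_\theta e_{\theta'}$, where $e_\theta=d_\theta/|\theta|$. Note that
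$$|e_\theta|\le G,\qquad|e_\theta-e_{\theta'}|\le2G|\theta-\theta'|/|\theta|.$$

Assume $\mathscr E$. In each shell $\{\theta\in\Theta:2^{-i-1}<|\theta|\le2^{-i}\}$ choose a $\delta2^{-i}$-net, with cardinality bounded in $i$. List the products belonging to pairs of net points in order of the larger shell index. Every product with $|\theta|,|\theta'|\ge1/n$ is within $8\delta G^2$ of one of the first $O(\ln^2n)$ listed functions. Apply Proposition 4.1 and let $\delta\downarrow0$.

Assume instead $\mathscr D$. By the Lipschitz property, the convergence in $\mathscr D$ is uniform over $|u|=1$. Hence
$$v_\delta=\sup_{0<|\theta|\le\delta}|e_\theta-\dot g_{\theta/|\theta|}|\le2G$$
tends to 0 in $L^2(\pi)$. Take finite nets of the unit sphere and of $\{\theta\in\Theta:|\theta|\ge\delta\}$. Every $e_\theta$ is then within $v_\delta+\delta G$ of one of finitely many functions bounded by $G$. Apply the ergodic theorem to their products and to $G(v_\delta+\delta G)$, and let $\delta\downarrow0$.

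In the second supremum, the part $|\theta|\le\delta$ has upper limit at most $2\pi V_\delta$, by the first assertion. The part $|\theta|\ge\delta$ tends to 0 by the uniform ergodic theorem, since $R(d_\theta)$ is continuous in $\theta$ and has an integrable envelope. □

We use Freedman's inequality [9] in the following form. If a martingale $M$ with $M_0=0$ has increments bounded by $B$ and predictable quadratic variation $\langle M\rangle$, then for $V>0$ and $z\ge0$,
$$\mathbb P\Big\{\max_{n\le N}|M_n|>\sqrt{2Vz}+2Bz,\ \langle M\rangle_N\le V\Big\}\le2e^{-z}.\tag{4.4}$$

**Lemma 4.2.** *Let $K_t=K(Y_{t-1},\varepsilon_t)\ge0$ be square integrable.*

(a) *Let $N_k\to\infty$, $s_k\in[0,2]$ and $v_k\ge0$ be nonrandom, with $\sum_k(\ln N_k)^{-s_k^2}<\infty$. For each $k$, let $(\zeta_t^k)_t$ be martingale differences with $|\zeta_t^k|\le K_t$. Suppose that*
$$N_k^{-1}\sum_{t\le N_k}\mathbb E[(\zeta_t^k)^2\,|\,\mathcal F_{t-1}]\le v_k^2+o(1)\quad a.s.$$
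*Then*
$$\max_{n\le N_k}\Big|\sum_{t\le n}\zeta_t^k\Big|\le(s_kv_k+o(1))\sqrt{2N_kL_{N_k}}\quad a.s.$$

(b) *Let $\zeta_t(\theta)=\zeta(Y_{t-1},\varepsilon_t,\theta)$ be martingale differences with $\zeta_t(0)=0$ and $|\zeta_t(\theta)-\zeta_t(\theta')|\le K_t|\theta-\theta'|$. Put $M_n=\sum_{t\le n}\zeta_t$. There is $C$ such that, for any $T,\delta>0$, a.s. for all large $n$,*
$$|M_n(\theta)|\le CL_n(1+|\theta|/a_n)^{3/2}\qquad(\theta\in\Theta),\tag{4.5}$$
$$|M_n(\theta)-M_n(\theta')|\le C\delta L_n\qquad(|\theta|,|\theta'|\le Ta_n,\ |\theta-\theta'|\le\delta a_n).\tag{4.6}$$

**Proof.** The sequence $\tau_t=\sqrt{t/L_t}$ is increasing, and $\sum_{t:\tau_t<x}(tL_t)^{-1/2}\le Cx$. Hence, for each $\delta>0$,
$$\sum_t(tL_t)^{-1/2}\,\mathbb EK_t\mathbf 1\{K_t>\delta\tau_t\}\le C\delta^{-1}\mathbb EK_1^2.$$
Kronecker's lemma gives
$$U_n:=\sum_{t\le n}\Big(K_t\mathbf 1\{K_t>\delta\tau_t\}+\mathbb E[K_t\mathbf 1\{K_t>\delta\tau_t\}\,|\,\mathcal F_{t-1}]\Big)=o(\sqrt{nL_n})\quad a.s.$$
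Given martingale differences bounded by $cK_t$, truncate them by multiplying by $\mathbf 1\{K_t\le\delta\tau_t\}$ and recentring conditionally. This operation is linear and does not increase conditional variances. It changes the $n$th partial sum by at most $cU_n$, and up to time $N$ the new increments are bounded by $2c\delta\tau_N$.

(a) Apply (4.4) to the truncated sums, with $N=N_k$, $V=N(v_k+\delta)^2$, $B=2\delta\tau_N$ and $z=s_k^2L_N$. The probabilities are summable, and the variance bound holds eventually. So the maximum is eventually at most $(s_kv_k+C\delta)\sqrt{2NL_N}+U_N$. Let $\delta\downarrow0$.

(b) Truncate at level $\tau_t$, computing conditional expectations by integrating out $\varepsilon_t$. Call the resulting sums $M_n'$; they are continuous in $\theta$. The error in an increment is at most $|\theta-\theta'|U_n$, which is negligible in (4.5) and (4.6). The events
$$\Omega_N=\Big\{\sum_{t\le N}\mathbb E[K_t^2\,|\,\mathcal F_{t-1}]\le N(\mathbb EK_1^2+1)\Big\}$$
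hold for all large $N$ a.s. For $x\ge1$, (4.4) gives
$$\mathbb P\Big\{\Omega_N,\ \max_{n\le N}|M_n'(\theta)-M_n'(\theta')|>Cx|\theta-\theta'|\sqrt{NL_N}\Big\}\le2e^{-xL_N}.$$

Let $S\subset\Theta$ have diameter at most $r$. Take $2^{-i}r$-nets of $S$ with at most $C2^{qi}$ points, starting with a single point for $i=0$. Link each point of the $i$th net to a nearest point of the preceding net. Apply the last bound to these links with $x+(q+1)i$ in place of $x$. Summing over $i$, and using $L_N\ge1$, we obtain
$$\mathbb P\Big\{\Omega_N,\ \max_{n\le N}\sup_{\theta,\theta'\in S}|M_n'(\theta)-M_n'(\theta')|>Cxr\sqrt{NL_N}\Big\}\le Ce^{-xL_N}.$$

Now let $N=2^k$ and $N/2<n\le N$. For (4.5), use $S=\{\theta\in\Theta:|\theta|\le2^ja_N\}$ and $x=2+j$, for $j\ge0$. The probabilities are summable over $j$ and $k$, and $(2+j)2^j\le C2^{3j/2}$.

For (4.6), use $x=2$ and the balls of radius $4\delta a_N$ around a $\delta a_N$-net of $\{\theta\in\Theta:|\theta|\le2Ta_N\}$. Their number is bounded in $k$, and each pair in (4.6) lies in one of them. The Borel–Cantelli lemma gives both assertions. □

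**Proof of Theorem 2.1.** We have $D_n(\theta)=\pi_nR(d_\theta)+M_n(\theta)/n$, where $M_n$ has increments $\xi(\varepsilon_t,d_\theta(Y_{t-1}))$. Lemma 4.2(b) applies with $K(y,e)=CH(e)G(y)(1+G(y))^\nu$.

Put $x_n=|\hat\theta_n|/a_n$. Since $D_n(\hat\theta_n)\le0$, Condition $\mathscr A$, Lemma 4.1 and (4.5) give
$$\alpha x_n^2\le o(1)(1+x_n)^2+C(1+x_n)^{3/2}\quad a.s.$$
Hence $\limsup x_n$ is bounded by a nonrandom constant. □

**Proof of Theorem 2.4.** Let $h_\theta(y)=\mathbb E\ell_\theta(y,\varepsilon)$ and $\bar K(y)=\mathbb EK(y,\varepsilon)$, so that $\bar K\in L^s(\pi)$. By Hölder's inequality,
$$A_j(y):=\int\bar K\,d|P^j(y,\cdot)-\pi|\le C\big(P^j\bar K^s(y)+\pi\bar K^s\big)^{1/s}\,\|P^j(y,\cdot)-\pi\|_{TV}^{1-1/s}.$$
Apply Hölder's inequality again with $1/2=1/s+1/s'$. Since $(1-1/s)s'\ge1$ and total variation distances are bounded, $\|A_j\|\le C\beta_j^{1/2-1/s}$. Thus $A=\sum_{j\ge0}A_j\in L^2(\pi)$.

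Consequently $u_\theta=\sum_{j\ge0}(P^jh_\theta-\pi h_\theta)$ is $A$-Lipschitz in $\theta$, vanishes at $\theta=0$, and solves $u_\theta-Pu_\theta=h_\theta-D(\theta)$ $\pi$-a.e. The variables
$$\zeta_t(\theta)=\ell_\theta(Y_{t-1},\varepsilon_t)-D(\theta)+u_\theta(Y_t)-u_\theta(Y_{t-1})$$
therefore satisfy the hypotheses of Lemma 4.2(b), and
$$nD_n(\theta)=nD(\theta)+M_n(\theta)+u_\theta(Y_0)-u_\theta(Y_n).$$
Since $A(Y_n)=o(\sqrt n)$ a.s., we get $\alpha x_n^2\le C(1+x_n)^{3/2}+o(1)x_n$ for $x_n=|\hat\theta_n|/a_n$. This proves (2.2). □

Until the end of the proof of Corollary 2.1, the assumptions of Theorem 2.1 are in force. By that theorem and (4.3), we can fix $T$ such that $|\hat\theta_n|\le Tr_n$ eventually a.s., and $\|d_\theta\|>6r_n$ whenever $|\theta|>Tr_n$. Define
$$S_n(f)=\frac1\sigma\sum_{t\le n}\psi(\varepsilon_t)f(Y_{t-1}),\qquad Z_n(f)=\frac{S_n(f)}{\sqrt{2nL_n}},\qquad\hat f_n=\frac{d_{\hat\theta_n}}{r_n},$$
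$$\mathcal M_n=\{d_\theta/r_n:|\theta|\le Tr_n\},\qquad\Delta_n(h)=\sup_{f\in\mathcal M_n}|Z_n(f)-\langle h,f\rangle|.$$
Applying (4.6) to $S_n(d_\theta)$ shows that, for any $T',\delta>0$, a.s. for large $n$,
$$|Z_n(d_\theta/r_n)-Z_n(d_{\theta'}/r_n)|\le C\delta\qquad(|\theta|,|\theta'|\le T'r_n,\ |\theta-\theta'|\le\delta r_n).\tag{4.7}$$

**Lemma 4.3.** *Almost surely, uniformly over $|\theta|\le Tr_n$ and with $f=d_\theta/r_n$,*
$$\frac{2D_n(\theta)}{\lambda r_n^2}=\|f\|^2-2Z_n(f)+o(1).\tag{4.8}$$
*Moreover, a.s., uniformly over $\|h\|\le3$,*
$$\|\hat f_n-h\|^2\le\min_{\theta\in\Theta}\|d_\theta/r_n-h\|^2+4\Delta_n(h)+o(1).\tag{4.9}$$

**Proof.** Let $M_n$ have increments $\zeta_t(\theta)=\xi(\varepsilon_t,d_\theta(Y_{t-1}))+\psi(\varepsilon_t)d_\theta(Y_{t-1})$. Then
$$D_n(\theta)=\pi_nR(d_\theta)-\sigma S_n(d_\theta)/n+M_n(\theta)/n.$$
By Lemma 4.1 and (4.2), it suffices for (4.8) to show that $M_n(\theta)=o(L_n)$ uniformly over $|\theta|\le Tr_n$.

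These increments satisfy the hypotheses of Lemma 4.2(b). By $\mathscr R$ and dominated convergence, $\sup_{0<|\theta|\le\delta}|\zeta_1(\theta)|/|\theta|\to0$ in $L^2$ as $\delta\downarrow0$. Let $\theta_k=O(a_{2^k})$ be nonrandom. By the ergodic theorem, Lemma 4.2(a) applies to $\zeta_t(\theta_k)/a_{2^k}$ with $N_k=2^k$, $s_k=2$ and $v_k=0$. It gives $\max_{n\le2^k}|M_n(\theta_k)|=o(L_{2^k})$ a.s. Use this at the boundedly many points of a $\delta a_{2^k}$-net of $\{|\theta|\le2Tr_{2^k}\}$, apply (4.6), and let $\delta\downarrow0$. This proves (4.8).

Since $\hat\theta_n$ minimizes $D_n$, (4.8) yields (4.9) with the minimum restricted to $|\theta|\le Tr_n$. For the remaining $\theta$ we have $\|d_\theta/r_n-h\|>3\ge\|h\|$, so they do not affect the minimum. □

The next two lemmas determine which $h$ approximate $Z_n$.

**Lemma 4.4.** *Let $1<b\le2$, $n_k=\lceil b^k\rceil$, and let $s_k\in[0,2]$ be nonrandom with $\sum_kk^{-s_k^2}<\infty$. Then*
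$$\max_{n_{k-1}<n\le n_k}\ \inf_{\|h\|\le bs_k}\Delta_n(h)\to0\quad a.s.$$

**Proof.** Write $N=n_k$. For large $k$ and $n$ in the $k$th block, $r_N\le r_n\le br_N$ and $\sqrt{NL_N/(nL_n)}\le b$. Choose a $\delta r_N$-net $\theta_{k,1},\dots,\theta_{k,l}$ of $\{|\theta|\le bTr_N\}$, with $l$ independent of $k$. Put $f_{k,i}=d_{\theta_{k,i}}/r_N$, and $f_k^c=\sum_ic_if_{k,i}$ for $c\in\mathbb R^l$.

Lemma 4.1 gives $\pi_N(f_k^c)^2=\|f_k^c\|^2+o(1)$. By Lemma 4.2(a), a.s. for all rational $c$,
$$\max_{n\le N}|S_n(f_k^c)|/\sqrt{2NL_N}\le s_k\|f_k^c\|+o(1).$$
The left side and $s_k\|f_k^c\|$ are seminorms in $c$ that remain bounded as $k\to\infty$. Hence the inequality is uniform over $\sum_i|c_i|\le1$.

Now $c\mapsto s_k\|f_k^c\|$ is the support function of the compact convex set $\{(\langle h,f_{k,i}\rangle)_{i\le l}:\|h\|\le s_k\}$. By the separation theorem, the vectors $(S_n(f_{k,i})/\sqrt{2NL_N})_{i\le l}$ are within $o(1)$ of this set, uniformly in $n\le N$. Multiply the corresponding $h$ by $\sqrt{NL_N/(nL_n)}$. For each $n$ in the block we obtain $h$ with $\|h\|\le bs_k$ and
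$$\max_i|Z_n(f_{k,i})-\langle h,f_{k,i}\rangle|=o(1).$$
By (4.7) and $\mathscr L$, $\Delta_n(h)\le C\delta+o(1)$. Let $\delta\downarrow0$. □

**Lemma 4.5.** *Let $\mathcal N\subset\mathbb N$, and let $h_n$, $n\in\mathcal N$, be nonrandom with $\|h_n\|\le3$. Suppose that, for some $\gamma\in(0,1]$,*
$$\sum_{n\in\mathcal N,\ n\ge16}n^{-1}(\ln n)^{-\|h_n\|^2-\gamma}=\infty.$$
*Then $\liminf_{n\in\mathcal N}\Delta_n(h_n)=0$ a.s.*

**Proof.** *Step 1: disjoint blocks.* Fix $\delta\in(0,1)$ and an integer $b\ge\delta^{-2}$. In each interval $[b^k,b^{k+1})$ that meets $\mathcal N$, choose $n_k\in\mathcal N$ maximizing $(\ln n)^{-\|h_n\|^2-\gamma}$. The sum of these maxima diverges over the even or over the odd $k$, and we keep only that parity. With $m_k=b^{k-1}$, the intervals $(m_k,n_k]$ are disjoint and $m_k\le\delta^2n_k$. Below we write $n=n_k$ and $m=m_k$.

*Step 2: reduction to finitely many functions.* Let $f_1,\dots,f_l\in\mathcal M_n$ correspond to a $\delta r_n$-net of $\{|\theta|\le Tr_n\}$, with $l$ independent of $k$. Then $|f_i|\le TG$. Consider the singular value decomposition of the map $c\mapsto\sum_ic_if_i$ from $\mathbb R^l$ to $L^2(\pi)$. Project $h_n$ onto the singular vectors in $L^2(\pi)$ whose singular values exceed $\delta$. The projection has the form $h'=\sum_ic_if_i$, with
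$$|c|\le3/\delta,\qquad\|h'\|\le\|h_n\|,\qquad|\langle h'-h_n,f_i\rangle|\le3\delta.$$
Put $\bar h=h'\mathbf 1\{G\le n^{1/4}\}$. By Lemma 4.1 and the ergodic theorem, a.s. for large $k$,
$$\pi_nG^2\le\|G\|^2+1,\qquad\pi_nh'^2\le\|h_n\|^2+\gamma/3,\tag{4.10}$$
$$\max_i\Big|\frac1n\sum_{m<t\le n}(\bar hf_i)(Y_{t-1})-\langle h_n,f_i\rangle\Big|\le C\delta.\tag{4.11}$$
To see (4.11), note that $\pi_n(h'f_i)=\langle h',f_i\rangle+o(1)$ and $\pi_n(G^2\mathbf 1\{G>n^{1/4}\})\to0$. The first $m$ terms contribute at most $(\pi_nh'^2)^{1/2}\,T\,((m/n)\pi_mG^2)^{1/2}\le C\delta$.

*Step 3: change of measure.* Let $\chi_t$ be the indicator of the $\mathcal F_{t-1}$-measurable event
$$\Big\{\sum_{s<t}G(Y_s)^2\le n(\|G\|^2+1),\quad\sum_{s<t}h'(Y_s)^2\le n(\|h_n\|^2+\gamma/3)\Big\}.$$
By truncating and centring $\psi/\sigma$, choose a bounded $\varphi$ with $\mathbb E\varphi(\varepsilon)=0$, $\mathbb E\varphi(\varepsilon)^2\le1$ and $\mu:=\mathbb E\varphi(\varepsilon)\psi(\varepsilon)/\sigma\in[1-\delta,1]$. Set
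$$x_t=a_n\chi_t\bar h(Y_{t-1})\varphi(\varepsilon_t),\qquad\Lambda=\sum_{m<t\le n}\ln(1+x_t).$$
For fixed $\delta$, the $|x_t|$ have a nonrandom bound $O(a_nn^{1/4})\to0$. So for large $k$, $d\mathbb Q=e^\Lambda d\mathbb P$ defines a probability measure that agrees with $\mathbb P$ on $\mathcal F_m$. Under $\mathbb Q$, the conditional law of $\varepsilon_t$ given $\mathcal F_{t-1}$ has density $1+x_t$ with respect to its original law. Hence
$$A_i=\frac1{na_n}\sum_{m<t\le n}\chi_tf_i(Y_{t-1})\big\{\psi(\varepsilon_t)/\sigma-\mu a_n\bar h(Y_{t-1})\big\}$$
is a sum of $\mathbb Q$-martingale differences, and $\mathbb E_{\mathbb Q}[A_i^2\,|\,\mathcal F_m]\le C/L_n$.

Since $(1+x)\ln(1+x)=x+x^2/2+O(|x|^3)$, the $\mathbb Q$-compensator of $\Lambda$ is at most
$$\big(\tfrac12+o(1)\big)\sum_{m<t\le n}\mathbb E[x_t^2\,|\,\mathcal F_{t-1}]\le(1+o(1))(\|h_n\|^2+\gamma/3)L_n.$$
The martingale part of $\Lambda$ has conditional variance at most $CL_n$. All these bounds are nonrandom. By Chebyshev's inequality, the event
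$$E_k=\Big\{\max_i|A_i|\le\delta,\ \Lambda\le(\|h_n\|^2+\gamma)L_n\Big\}\in\mathcal F_{n_k}$$
satisfies $\mathbb Q(E_k\,|\,\mathcal F_m)\ge1/2$ for large $k$. Therefore
$$\mathbb P(E_k\,|\,\mathcal F_m)=\mathbb E_{\mathbb Q}[e^{-\Lambda}\mathbf 1_{E_k}\,|\,\mathcal F_m]\ge\tfrac12(\ln n)^{-\|h_n\|^2-\gamma}.$$
These conditional probabilities have a divergent sum. By Lévy's conditional Borel–Cantelli lemma [12, Chapter 2], a.s. infinitely many $E_k$ occur.

*Step 4: conclusion.* Under (4.10), $\chi_t=1$ for all $t\le n$, and so
$$Z_n(f_i)=\frac{S_m(f_i)}{\sqrt{2nL_n}}+A_i+\frac\mu n\sum_{m<t\le n}(\bar hf_i)(Y_{t-1}).$$
Lemma 4.2(a), with $N_k=m_k$, $s_k=2$ and $v_k=T\|G\|$, shows that the first term is eventually at most $C\delta$ in modulus. With (4.11) and (4.7), we obtain $\Delta_n(h_n)\le C\delta$ for infinitely many $n\in\mathcal N$. Let $\delta\downarrow0$. □

**Proof of Theorem 2.3.** Boundedness follows from Theorem 2.1. We shall use the following Hilbert space identity: if $h^t=(1-t)h+tf$, then for every $f'$,
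$$\|f'-h^t\|^2-\|f-h^t\|^2=(1-t)\big(\|f'-h\|^2-\|f-h\|^2\big)+t\|f'-f\|^2.\tag{4.12}$$

*Step 1: slack in the integral test.* Fix $u$, write $J_\eta=J_{u,\eta}$, and for $|\gamma|\le1$ put
$$I(\eta,\gamma)=\int_0^{1/e}(\ln1/r)^{-J_\eta(r)^2-\gamma}\,\frac{dr}r.$$
This integral is nondecreasing in $\eta$. Its convergence is unaffected if $J_\eta$ is replaced by $\min(J_\eta,2)$. With the exponent thus bounded, $\ln(1/r)$ may also be replaced by any function of the same order.

There is $s_0=s_0(u,\eta)>1$ such that $\eta+|s-1||u|\le2\eta s$ for $1\le s\le s_0$. From the definition of $J$,
$$J_{2\eta}(sr)\le J_\eta(r)/s\qquad(1\le s\le s_0).\tag{4.13}$$
If $u\ne0$ and $\eta<|u|/2$, then $J_\eta$ is bounded away from 0, by (2.3), (4.3) and $|F(\theta)|\le C|\theta|$. Hence $J_{2\eta}(s_0r)^2+\gamma\le J_\eta(r)^2$ for some $\gamma\in(0,1]$ and all $r$. A change of variables gives
$$I(\eta,0)=\infty\ \Rightarrow\ I(2\eta,\gamma)=\infty,\qquad I(2\eta,0)<\infty\ \Rightarrow\ I(\eta,-\gamma)<\infty.$$
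If $u=0$, then $J_\eta=0$, so $0\in\mathcal C_F$ and $I(\eta,1)=\infty$. After renaming $\eta$, we have shown:

- if $u\in\mathcal C_F$, then for every $\eta>0$ there is $\gamma\in(0,1]$ with $I(\eta/2,\gamma)=\infty$;
- if $u\notin\mathcal C_F$, then $I(2\eta,-\gamma)<\infty$ for some $\eta>0$ and $\gamma\in(0,1]$.

*Step 2: points outside $\mathcal C_F$.* Let $u\notin\mathcal C_F$, with $\eta$ and $\gamma$ as above. Choose $1<b<s_0(u,\eta)$ with $b-1\le\gamma/16$. Put $n_k=\lceil b^k\rceil$ and
$$j_k=\min\Big(2,\ \min_{n_{k-1}<n\le n_k}J_\eta(r_n)\Big).$$
For large $k$, (4.13) gives $\min(J_{2\eta},2)\le j_k$ on $[r_{n_{k-1}},r_{n_{k-2}}]$. The $dr/r$-measure of this interval tends to $\frac12\ln b$, and on it $\ln(1/r)$ is of order $k$. Thus $\sum_kk^{-j_k^2+\gamma}<\infty$. In particular $j_k^2>\gamma$ for large $k$. Then $s_k=(j_k^2-\gamma)^{1/2}$ satisfies $s_k\le j_k-\gamma/4$, and hence $bs_k\le j_k-\gamma/8$.

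By Lemma 4.4, for almost every sample path and all large $n$ there are $h_n$ with
$$\|h_n\|\le\min(J_\eta(r_n),2)-\gamma/8,\qquad\Delta_n(h_n)\to0.$$
By (4.9), there are $t_n\in(0,1)$ with $t_n\to0$ such that
$$\|\hat f_n-h_n\|^2\le\min_\theta\|d_\theta/r_n-h_n\|^2+t_n^2.$$
Let $f_n'=d_{\theta_n'}/r_n$ be a nearest point to $(1-t_n)h_n+t_n\hat f_n$ in the compact set $\{d_\theta/r_n:\theta\in\Theta\}$. Identity (4.12) gives $\|f_n'-\hat f_n\|^2\le t_n$. So $\theta_n'=O(r_n)$ by (4.3), and admissibility gives $F(\theta_n')-F(\hat\theta_n)=o(r_n)$.

Moreover, $\omega(\theta_n')/r_n\le\|h_n\|+o(1)<J_\eta(r_n)$ for large $n$. By the definition of $J_\eta$, this forces $|F(\theta_n')/r_n-u|\ge\eta$. Hence a.s. the open ball of radius $\eta$ about $u$ contains no cluster point of $F(\hat\theta_n)/r_n$. Countably many such balls cover the complement of $\mathcal C_F$.

*Step 3: points of $\mathcal C_F$.* Let $u\in\mathcal C_F$ and $\eta>0$, and take $\gamma$ from Step 1. For large $n$, (4.13) gives $J_\eta(r_n)\le J_{\eta/2}(r)$ on $[r_{n+1},r_n]$. Also $\ln(r_n/r_{n+1})\sim1/(2n)$. With $\mathcal N=\{n\ge16:J_\eta(r_n)<2\}$, it follows that
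$$\sum_{n\in\mathcal N}n^{-1}(\ln n)^{-J_\eta(r_n)^2-\gamma}=\infty.$$

Fix a small $t>0$. For $n\in\mathcal N$, choose $\theta_n$ and $\tilde h_n$ such that $|F(\theta_n)/r_n-u|<\eta$, $\|\tilde h_n\|\le J_\eta(r_n)+t$, and $f_n=d_{\theta_n}/r_n$ is a nearest point to $\tilde h_n$ in $\{d_\theta/r_n:\theta\in\Theta\}$. Then $\|f_n-\tilde h_n\|\le\|\tilde h_n\|$, so $\theta_n=O(r_n)$. The point $h_n=(1-t)\tilde h_n+tf_n$ has norm at most $(1+t)(J_\eta(r_n)+t)$. For $t$ small enough, independently of $n$,
$$\|h_n\|\le3,\qquad\|h_n\|^2\le J_\eta(r_n)^2+\gamma/2.$$
Lemma 4.5, with $\gamma/2$ in place of $\gamma$, shows that a.s. $\Delta_n(h_n)\to0$ along a subsequence of $\mathcal N$. Along it, (4.12) and (4.9) give
$$t\|\hat f_n-f_n\|^2\le\|\hat f_n-h_n\|^2-\|f_n-h_n\|^2\le o(1).$$
By admissibility, $\liminf_n|F(\hat\theta_n)/r_n-u|\le\eta$ a.s. Let $\eta\downarrow0$, and let $u$ run through a countable dense subset of $\mathcal C_F$. Since cluster sets are closed, the proof is complete. □

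**Proof of Corollary 2.1.** (a) Take $F(\theta)=\|d_\theta\|$. By (4.3) and continuity along a segment from the interior point 0, $F$ takes every small positive value. Hence (2.3) gives $J_{1,\eta}(r)\le1$ for small $r$, and $1\in\mathcal C_F$. If $u>2$, then $J_{u,\eta}\ge(u-\eta)/2>1$ for small $\eta$, and $u\notin\mathcal C_F$. Theorem 2.3 now gives (2.5).

By (4.8),
$$\frac\lambda{\sigma^2}\cdot\frac{-nD_n(\hat\theta_n)}{L_n}=\sup_{f\in\mathcal M_n}\{2Z_n(f)-\|f\|^2\}+o(1).$$
Since $2\langle h,f\rangle-\|f\|^2\le\|h\|^2$, Lemma 4.4 with $s_k\equiv b$ bounds the upper limit by $b^4$ for every $b\in(1,2]$. For $0<s<1$, Lemma 4.5 with $h_n\in\mathcal M_n$ of norm $s$ shows that the upper limit is at least $s^2$. This proves (2.6).

(b) The proof of Lemma 4.1 shows that $\|d_\theta-\dot g_\theta\|=o(|\theta|)$. So, for fixed $t\in(0,1)$, we have $d_{(1-t)\theta}=(1-t)d_\theta+o(|\theta|)$ in $L^2(\pi)$. Suppose $d_\theta$ is a nearest point to $h$ and $\|h\|\le\|d_\theta\|$. Comparison with $d_{(1-t)\theta}$ yields, uniformly in such $h$,
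$$(2t-t^2)\|d_\theta\|^2\le2t\langle h,d_\theta\rangle+o(|\theta|^2).$$
By (4.3), $\omega(\theta)\ge(1-t/2-o(1))\|d_\theta\|$. As $t$ is arbitrary,
$$\omega(\theta)=(1+o(1))\|d_\theta\|=\|\dot g_\theta\|+o(|\theta|).$$
The argument in (a) now excludes every $u>1$, so $c_*=1$.

If $u\mapsto\dot g_u$ is one-to-one, then $F(\theta)=\theta$ is admissible. Indeed, for sequences as in the definition, any joint limit point $(u,u')$ of $(\theta_j/t_j,\theta_j'/t_j)$ satisfies $\dot g_u=\dot g_{u'}$, so $u=u'$. For this $F$,
$$J_{u,\eta}(r)\to\inf_{|v-u|<\eta}\|\dot g_v\|\qquad(r\downarrow0).$$
If $\|\dot g_u\|\le1$, the limit is below 1 for every $\eta$, by positive homogeneity. If $\|\dot g_u\|>1$, it exceeds 1 for small $\eta$. Thus $\mathcal C_F=\{u:\|\dot g_u\|\le1\}$.

(c) Since $\pi$ is nonatomic, there are orthonormal functions $e_0,e_1,\dots$ with values $\pm1$. Put $p_k=2^{-k}e_k$. Join $p_{k+1}$ to $p_k$ by the segment from $p_{k+1}$ to $2^{-k}e_{k+1}$, followed by the quarter circle, centred at 0, from $2^{-k}e_{k+1}$ to $p_k$. With the origin added, these pieces form a curve of finite length $s_1$. Let $\Gamma$ parametrize it by arc length from the origin, and set $d_\theta=\Gamma(|\theta|)$ for $|\theta|\le s_1$.

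Each unit tangent involves at most two of the $e_k$, so $\mathscr L$ holds with $G\equiv\sqrt2$. On the $k$th piece, $\|d_\theta\|\ge2^{-k-1}$ and $|\theta|\le C2^{-k}$. Since $D(\theta)=\|d_\theta\|^2$, Condition $\mathscr A$ holds.

Every point $f$ of the curve is orthogonal to $p_k$ or has norm at least $\|p_k\|$. In both cases $\langle f,p_k\rangle\le\|f\|^2$, that is, $\|f-p_k/2\|\ge\|p_k/2\|$. Thus $p_k$ is a nearest point to $p_k/2$. For $F(\theta)=\|d_\theta\|$ and $0<\eta<1$, it follows that
$$J_{2,\eta}(r)\le1\quad\text{for}\quad2^{-k-1}\le r<(1+\eta/2)2^{-k-1}.$$
For large $k$, this interval contributes at least $c(\eta)/k$ to the integral in (2.4), with $c(\eta)>0$. Hence $2\in\mathcal C_F$. □

**Proof of Theorem 2.2.** Choose $t_0>0$ such that $R(a)\ge\lambda a^2/4$ for $|a|\le t_0$. Let $\bar a_n$ be the largest minimizer over $[-t_0,t_0]$ of
$$\Psi_n(a)=\frac1n\sum_{t\le n}\{\rho(\varepsilon_t-a)-\rho(\varepsilon_t)\}.$$
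Corollary 2.1(b) applies to the parametrization $g_0+a$. It shows that a.s. $\bar a_n\to0$ and $\bar a_n<0$ infinitely often.

Set $t_1=t_0/4$ and $n_0=0$. Given $t_k$ and $n_{k-1}$, choose $m_k>n_{k-1}$ such that $c_n\le t_k/k$ for all $n\ge m_k$. Then choose $n_k\ge m_k$ and $t_{k+1}\in(0,t_k/4)$ such that, with probability at least $1-2^{-k}$,
$$-t_k\le\bar a_n<-t_{k+1}\quad\text{for some }n\in[m_k,n_k].\tag{4.14}$$
Since $\mathscr E$ fails, there are $c>0$ and sets $B_k$ with $c\le\pi(B_k)\le1-c$ and $n_k\,\partial(B_k)\le2^{-k}$.

Let $\varphi_k$ be the piecewise linear function on $[t_k,3t_k]$ with values $t_k,-t_k,3t_k$ at the points $t_k,2t_k,3t_k$. These intervals are disjoint. On $\Theta=[-t_0,t_0]$ define $g(\cdot\,|\,\theta)=g_0+d_\theta$, where
$$d_\theta(y)=\begin{cases}\varphi_k(\theta)&\text{if }\theta\in[t_k,3t_k]\text{ and }y\notin B_k\text{ for some }k\ge1,\\|\theta|&\text{otherwise.}\end{cases}$$
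This family is 4-Lipschitz in $\theta$, and $|d_\theta|\le t_0$. For each $\theta$ we have $d_\theta=|\theta|$ on a set of measure at least $c$. Hence $D(\theta)\ge c\lambda\theta^2/4$, which is $\mathscr A$.

By the Borel–Cantelli lemma, a.s. for all large $k$, (4.14) holds and $\mathbf 1_{B_k}(Y_t)$ is constant over $0\le t\le n_k$. Also, a.s. $Y_0\notin B_k$ for infinitely many $k$. Otherwise some set $A=\bigcap_{k\ge k_0}B_k$ would have positive measure, and $\langle\mathbf 1_{B_k}-\pi(B_k),\mathbf 1_A\rangle\ge c\,\pi(A)$ would contradict (4.1).

Take a large $k$ with $Y_0\notin B_k$, and $n$ as in (4.14). Some $\theta\in[t_k,3t_k]$ has $\varphi_k(\theta)=\bar a_n$. Since $Y_0,\dots,Y_{n-1}$ all lie outside $B_k$, this $\theta$ satisfies $D_n(\theta)=\min\Psi_n$.

Now let $|\theta|<t_k$. For every $j>k$, the indicator $\mathbf 1_{B_j}(Y_t)$ is constant over $t<n$. So $d_\theta(Y_t)$ takes a single value $a\in[-t_{k+1},t_k]$ for $t<n$. This value exceeds the largest minimizer $\bar a_n$, and therefore $D_n(\theta)=\Psi_n(a)>\min\Psi_n$.

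Consequently every minimizer of $D_n$ satisfies $|\hat\theta_n|\ge t_k\ge kc_n$. This happens for infinitely many $k$, which proves the theorem. □
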